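# A Short Proof of Convergence for the Gradient Method with Smoothing $L_{1/2}$ Regularization and Momentum for Pi-sigma Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** ***Mohamed, Mohammed, Elzain, Makin and Noh stated monotonicity, boundedness, weak convergence and strong convergence theorems for training a pi-sigma network with a smoothed $L_{1/2}$ penalty and adaptive momentum. We give a short, self-contained proof of all four statements. The key fact is that the norm of the gradient divided by the learning rate never decreases from one cycle to the next. This keeps every cycle a descent step, and it bounds the squared gradient by the tail of a convergent series. The samples may be reordered arbitrarily in each cycle, and no bound on the weights is assumed.***

**Keywords:** Pi-sigma network, smoothing $L_{1/2}$ regularization, momentum, monotonicity, boundedness, convergence

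## 1. Introduction

A pi-sigma network [2] applies an activation function to a product of linear forms in its input. Mohamed et al. [1] train it with a smoothed $L_{1/2}$ penalty, an adaptive momentum term, and learning rates satisfying $1/\eta_{m+1}=1/\eta_m+\beta$. Their main theorem says that the gradient of the error tends to zero, and that the weights converge if there are finitely many stationary points. Two companion theorems give monotonicity of the error and boundedness of the weights. The learning rates come from Wu, Feng and Li [3]. Closely related results are due to Shao, Wu and Li [4] and Shao and Zheng [5] for feedforward networks, and to Fan et al. [6] for pi-sigma networks.

We know of two approaches to such theorems. The one in [1] expands the network output to obtain a descent inequality with an error term. It then propagates a quadratic inequality between the full gradient and the sample gradients, and sums the error terms. A quoted lemma on real sequences finally turns summability of the weighted squared gradients into convergence to zero.

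The other approach treats the algorithm as a gradient method with summable errors, following Mangasarian and Solodov [7] and Bertsekas and Tsitsiklis [8]. Recent versions for reshuffled samples are [10–12]. Here too, passing from summability to a limit takes a separate argument, typically by contradiction, about excursions of the gradient norm between two levels [8, 10]. The shortest version we know is Orabona's lemma on real sequences [9]. This approach allows more general learning rates, but it does not give monotonicity. Moreover, the theorems of [8, 10–12] assume globally Lipschitz gradients, which pi-sigma networks generally lack, so a localization argument has to be added.

Our proof needs neither summable errors nor a lemma on sequences. Let $G_m$ be the norm of the gradient at the start of cycle $m$. One line of computation shows that $G_m/\eta_m$ is nondecreasing and grows fast enough to keep every cycle a descent step. The same monotonicity gives

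$$G_m^2\le 2\beta\sum_{k\ge m}\eta_kG_k^2\longrightarrow 0 .$$

We have not found this use of the ratio in earlier work. The other ingredients are known. Comparing a cycle with one full gradient step is standard [7, 8], and the idea of carrying a comparison between full and sample gradients through an induction is taken from [1, Lemma 9]. The tail estimate is in the spirit of the Abel–Olivier theorem on series with monotone terms. The step from weak to strong convergence is Ostrowski's argument [13]. Everything we use is proved below.

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 contains the proofs, and Section 5 concludes.

## 2. Gradient method with smoothing $L_{1/2}$ regularization and momentum

### 2.1. The error function

Let $(\xi^j,o^j)\in\mathbb R^p\times\mathbb R$, $1\le j\le J$, be the samples, and let $\omega=(\omega_1,\dots,\omega_N)\in\mathbb R^{Np}$ be the weights. For an activation function $g$, put $g_j(t)=\frac12(o^j-g(t))^2$. Fix $a>0$ and smooth the absolute value by

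$$f(t)=\begin{cases}|t|,&|t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8},&|t|<a.\end{cases}$$

The two pieces agree to second order at $\pm a$, so $f\in C^2$. Also $f\ge 3a/8$.

The penalty is written in [1] as $\sum_k f(\omega_k)^{1/2}$ with vector arguments. We allow either meaning:

$$R(\omega)=\sum_{k,i}f(\omega_{ki})^{1/2}\qquad\text{or}\qquad R(\omega)=\sum_k f(\|\omega_k\|)^{1/2}.$$

In both cases $R$ is positive and $C^2$, and $R(\omega)\to\infty$ as $\|\omega\|\to\infty$. For $\lambda>0$, the error function is

$$E=\sum_{j=1}^J E_j,\qquad E_j(\omega)=g_j\Big(\prod_{k=1}^N(\omega_k\cdot\xi^j)\Big)+\frac{\lambda}{J}R(\omega).\tag{1}$$

### 2.2. The update with momentum

Cycle $m=0,1,\dots$ visits the samples in the order given by an arbitrary permutation $\pi_m$. Write

$$p^{m,j}=\nabla E_{\pi_m(j)}(\omega^{mJ}),\qquad \Delta\omega^n=\omega^n-\omega^{n-1},\qquad \Delta\omega^0=0 .$$

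Starting from $\omega^0$, for $n=mJ+j$ with $1\le j\le J$ set

$$\omega^{n}=\omega^{n-1}-\eta_m\nabla E_{\pi_m(j)}(\omega^{n-1})+\alpha_{mj}\,\Delta\omega^{n-1},\tag{2}$$

where

$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+\beta,\qquad 
\alpha_{mj}=\begin{cases}\eta_m^2\|p^{m,j}\|/\|\Delta\omega^{n-1}\|,&\Delta\omega^{n-1}\ne0,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

The momentum term in (2) therefore has length at most $\eta_m^2\|p^{m,j}\|$.

These formulas correct some misprints in [1]. The constant term of $f$ is $3a/8$, as [1, (12)] requires. The error is the smoothed one of [1, (26)–(27)]. The factor $-\eta_m$ occurs once in the update, as it does in the proofs [1, (25), (35)].

## 3. Convergence Results

**Assumption (A1).** The derivatives $g_j'$ and $g_j''$ exist and are bounded, for $1\le j\le J$.

Since $E\ge\lambda R$, the set $K=\{\omega:E(\omega)\le E(\omega^0)\}$ is compact. Let $B$ be a closed ball containing every point within distance $1$ of $K$. Each $g_j'$ is Lipschitz, the product in (1) is a polynomial, and $R\in C^2$. Hence there is $L\ge1$ such that

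$$\|\nabla E_j(u)\|\le \frac LJ,\qquad \|\nabla E_j(u)-\nabla E_j(v)\|\le \frac LJ\|u-v\|\qquad(u,v\in B,\ 1\le j\le J).\tag{4}$$

Fix any $\gamma>0$ and put $\beta_0=\max\{6L,\ 36JL^2/\gamma\}$. These constants are determined before training begins.

**Assumption (A2).** We have $\beta>\max\{1,\beta_0\}$, $\ 0<\eta_0\le\min\{1,\,1/\beta_0-1/\beta\}$, and

$$\Big\|\sum_{j=1}^Jp^{0,j}\Big\|^2\ge\gamma\,\eta_0\sum_{j=1}^J\|p^{0,j}\|^2.\tag{5}$$

**Assumption (A3).** The iterates lie in a closed bounded set $\Omega$ for which $\Omega_0=\{\omega\in\Omega:\nabla E(\omega)=0\}$ is finite.

These are the assumptions of [1], where (5) is inequality (75). In [1], $\beta_0$ is left unspecified and $\gamma$ is a particular constant arising in the estimates. Here every $\gamma>0$ is allowed, with the explicit $\beta_0$ above.

In the following theorems, $\{\omega^n\}$ is generated by (2)–(3), and (A1) and (A2) hold.

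**Theorem 1.** *For all $m\ge0$, $E(\omega^{(m+1)J})\le E(\omega^{mJ})$.*

**Theorem 2.** *The sequence $\{\omega^n\}$ is bounded.*

**Theorem 3.** *We have weak convergence:*

$$\lim_{n\to\infty}\|\nabla E(\omega^n)\|=0 .$$

*If (A3) also holds, we have strong convergence: $\omega^n\to\omega^*$ for some $\omega^*$ with $\nabla E(\omega^*)=0$.*

Theorem 3 is the main theorem of [1]. Its second part is stated as in [1, (101)]; the assumption called "(A4)" there is (A3).

## 4. Proofs

Write

$$x_m=\omega^{mJ},\qquad G_m=\|\nabla E(x_m)\|,\qquad S_m=\sum_{j=1}^J\|\nabla E_j(x_m)\|=\sum_{j=1}^J\|p^{m,j}\|.$$

By (A2) and (3),

$$\beta\ge 6L,\qquad L\eta_m\le \tfrac16\quad\text{for all } m.\tag{6}$$

The first lemma compares one cycle with one full gradient step.

**Lemma 4.** *Suppose $x_m\in K$. Then for $0\le j\le J$ the point $\omega^{mJ+j}$ lies in $B$ and satisfies*

$$\|\omega^{mJ+j}-x_m\|\le2\eta_mS_m.\tag{7}$$

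*Moreover,*

$$\|x_{m+1}-x_m+\eta_m\nabla E(x_m)\|\le3L\eta_m^2S_m.\tag{8}$$

**Proof.** By (4) and (6), $2\eta_mS_m\le 2L\eta_m<1$, so any point satisfying (7) lies in $B$.

Inequality (7) is trivial for $j=0$. Suppose it holds for all indices less than $j$. By (2) and (4), for $1\le i\le j$ the $i$-th step of the cycle differs from $-\eta_mp^{m,i}$ by at most

$$\eta_m\cdot\frac LJ\cdot2\eta_mS_m+\eta_m^2\|p^{m,i}\| .$$

Summing over $i$ gives

$$\Big\|\omega^{mJ+j}-x_m+\eta_m\sum_{i=1}^jp^{m,i}\Big\|\le(2L+1)\eta_m^2S_m\le3L\eta_m^2S_m .$$

The right side is at most $\eta_mS_m$, so (7) holds for $j$. For $j=J$ the display is (8). ∎

The second lemma contains the main idea.

**Lemma 5.** *For every $m\ge0$,*

$$x_m\in K,\qquad \frac{G_m}{\eta_m}\ge6LS_m,\tag{9}$$

*and*

$$E(x_{m+1})\le E(x_m)-\tfrac16\eta_mG_m^2,\qquad \frac{G_{m+1}}{\eta_{m+1}}\ge\frac{G_m}{\eta_m}.\tag{10}$$

**Proof.** Clearly $x_0\in K$. By (5), the Cauchy–Schwarz inequality and $\eta_0\le1/\beta_0\le\gamma/(36JL^2)$,

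$$G_0^2\ge\frac{\gamma\eta_0}{J}S_0^2\ge(6L\eta_0S_0)^2 .$$

So (9) holds for $m=0$. We assume (9) for $m$, and prove (10) for $m$ and (9) for $m+1$.

Put $d=x_{m+1}-x_m$. By (8) and (9), $\|d+\eta_m\nabla E(x_m)\|\le\frac12\eta_mG_m$. Hence

$$\|d\|\le2\eta_mG_m,\qquad \nabla E(x_m)\cdot d\le-\tfrac12\eta_mG_m^2 .$$

By Lemma 4, the segment from $x_m$ to $x_{m+1}$ lies in $B$, where $\nabla E$ is $L$-Lipschitz. Integrating along it and using (6), we get

$$E(x_{m+1})-E(x_m)\le\nabla E(x_m)\cdot d+\tfrac L2\|d\|^2\le\big(-\tfrac12+2L\eta_m\big)\eta_mG_m^2\le-\tfrac16\eta_mG_m^2 .$$

In particular, $x_{m+1}\in K$.

By (4), both $|G_{m+1}-G_m|$ and $|S_{m+1}-S_m|$ are at most $L\|d\|\le2L\eta_mG_m\le\frac13G_m$. Since $\beta\ge6L$, it follows that

$$\frac{G_{m+1}}{\eta_{m+1}}-\frac{G_m}{\eta_m}
=\beta G_{m+1}+\frac{G_{m+1}-G_m}{\eta_m}
\ \ge\ 4LG_m-2LG_m\ \ge\ 6L\,|S_{m+1}-S_m| .\tag{11}$$

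This completes the proof of (10). Adding (11) to the inequality in (9) gives $G_{m+1}/\eta_{m+1}\ge 6LS_{m+1}$. ∎

**Proof of Theorem 1.** This follows from the first inequality in (10). ∎

**Proof of Theorem 2.** By (9) and Lemma 4, every $\omega^n$ lies in $B$. ∎

**Proof of Theorem 3.** Since $E\ge0$, the first inequality in (10) gives $\sum_k\eta_kG_k^2\le6E(\omega^0)$. The second gives

$$\sum_{k\ge m}\eta_kG_k^2\ \ge\ \frac{G_m^2}{\eta_m^2}\sum_{k\ge m}\eta_k^3\ \ge\ \frac{G_m^2}{\eta_m^2}\int_0^\infty\frac{dt}{(\eta_m^{-1}+\beta t)^3}\ =\ \frac{G_m^2}{2\beta}.\tag{12}$$

The left side is the tail of a convergent series, so $G_m\to0$. By (4), (7) and (9),

$$\|\nabla E(\omega^{mJ+j})\|\le G_m+2L\eta_mS_m\le\tfrac43G_m\qquad(0\le j\le J).$$

This proves weak convergence.

Now assume (A3). Every cluster point of the bounded sequence $\{\omega^n\}$ lies in $\Omega_0$. So $\Omega_0$ is nonempty, and $\|\omega^n-z_n\|\to0$, where $z_n$ is a point of $\Omega_0$ nearest to $\omega^n$. By (7), each step of cycle $m$ has length at most $4L\eta_m$, which tends to $0$. Hence $\|z_{n+1}-z_n\|\to0$. As $\Omega_0$ is finite, $z_n$ eventually equals a fixed $\omega^*\in\Omega_0$, and $\omega^n\to\omega^*$. ∎

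The proofs are now complete. Two remarks concern the scope of the statements.

**Remark 6.** About the error function, we used only that the $\nabla E_j$ are locally Lipschitz and that $E$ is nonnegative with bounded sublevel sets. The theorems therefore also cover full-batch updates: take $E$ as the only summand, or take every $E_j$ equal to $E/J$. About the momentum, we used only that its terms in cycle $m$ have total length at most $L\eta_m^2S_m$. So the rule (3) may also be applied separately to each block $\omega_k$.

**Remark 7.** Our $\beta_0$ depends on $E(\omega^0)$. The constants of [1] likewise depend on a bound for the weights, used in [1, (33)]. Some dependence on $\omega^0$ is unavoidable, as the following example shows.

Take $J=p=1$, $N=4$, $\xi^1=-1$, $o^1=0$ and $g=\sin$. Then (A1) holds, and (5) holds whenever $\gamma\eta_0\le1$. Fix any $\eta_0,\beta>0$. At $\omega=(t,t,t,t)$ with $t>a$, each partial derivative of $E$ equals $-q(t)$, where

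$$q(t)=-\tfrac12t^3\sin(2t^4)-\tfrac\lambda2t^{-1/2}.$$

As long as $q$ is positive at the iterates, (2) reads $t_{m+1}=\phi_m(t_m)$. Here $\phi_m(t)=t+\theta_mq(t)$, with $\theta_0=\eta_0$ and $\theta_m=\eta_m+\eta_m^2$ for $m\ge1$.

For all large $T\ge1+\beta\eta_0$, the interval $[T,T+1]$ contains a closed interval $I$ with $q(I)=[T^3/8,T^3/4]$. If $\eta_mT\ge16$, then $\phi_m(I)$ lies in $[2T^2,\infty)$ and has length at least $2T^2-1\ge1$. It thus contains an interval $[T',T'+1]$ with $T'\ge2T^2$, and then $\eta_{m+1}T'\ge16$.

Repeating this from a large $T$ gives compact intervals $I_m$ with $I_{m+1}\subset\phi_m(I_m)$. By compactness, some $t_0$ has $t_m\in I_m$ for all $m$. Along this run the weights, the error and the gradient norm all tend to infinity. So all three theorems fail if both $\gamma$ and $\beta_0$ are required to be independent of $\omega^0$.

## 5. Conclusions

The theorems of [1] follow from one estimate for a single cycle and one induction over cycles. Inequality (11) preserves descent and makes $G_m/\eta_m$ nondecreasing, and (12) then gives convergence of the gradient directly. The argument is also quantitative. With $E^*=\lim_m E(\omega^{mJ})$, inequalities (10) and (12) give, for every $m$ and every ordering of the samples,

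$$\frac{\|\nabla E(\omega^0)\|}{1+m\beta\eta_0}\ \le\ \|\nabla E(\omega^{mJ})\|\ \le\ \sqrt{12\beta\,\big(E(\omega^{mJ})-E^*\big)} .$$

The proof relies on the learning rates (3) with large $\beta$, as prescribed in [1]. It does not replace the results of [7–12] for general learning rates.
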